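\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\title{A short proof that Adam and stochastic gradient descent\\
fail to converge to the optimal risk\\ in the training of deep neural networks}
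\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do, Jentzen, and Riekert showed that, for activation functions with a flat piece, the true risk of stochastic gradient descent (SGD), Adam, and related optimizers does not converge in probability to the optimal true risk, whatever the architecture of the network. The difficult step is to find, in every architecture, a network that beats all constant functions. Their proof of this step rests on the universal approximation theorem for non-polynomial activations. We replace that theorem by a single identity, obtained by integrating in a bias, starting from the flat piece, and then differentiating in a weight. The resulting proof is short and self-contained. It covers all activations, losses, initializations, and optimizers in their main results, including the high probability statements for very deep networks.
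\end{abstract}

\tableofcontents

\section{Introduction}

Deep artificial neural networks (ANNs) are usually trained by stochastic gradient descent (SGD) or by a variant such as Adam \cite{KB}. It is natural to ask whether the true risk along the training process tends to the smallest value that the architecture permits. Do, Jentzen, and Riekert \cite{DJR} gave a negative answer for activations that are constant on an interval, such as the rectified linear unit (ReLU). They showed that the true risk stays away from its infimum
\begin{enumerate}[(i)]
\item with strictly positive probability for every architecture with a hidden layer, and
\item with probability tending to one along sequences of sufficiently deep architectures.
\end{enumerate}

In this article we give a simpler proof of both results. As in \cite{CJR,DJR}, the starting point is that a layer which is inactive at initialization keeps the ANN constant throughout training. The real task is to show that constants are not optimal, even when each hidden layer has only one neuron. Our observation is that the flat piece of the activation, which causes the inactivity, also settles this task. Because of it, the space of random variables orthogonal to all neurons with small weights is closed under multiplication by the input coordinates (Lemma~\ref{lem:key}). Beyond calculus and basic measure theory, we use only the Weierstrass approximation theorem.

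\subsection{Deep ANNs and their training}

\begin{definition}
Let $L\in\N$, $\ell=(\ell_0,\dots,\ell_L)\in\N^{L+1}$, and $\fd=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)$. We write $\theta\in\R^{\fd}$ as $(W^k,\beta^k)_{k=1}^L$ and call the weights $W^k\in\R^{\ell_k\times\ell_{k-1}}$ and biases $\beta^k\in\R^{\ell_k}$ the parameters of layer $k$. For $A\colon\R\to\R$, acting componentwise on vectors, and $x\in\R^{\ell_0}$ we put
\[
\cN^1_A(\theta,x)=W^1x+\beta^1,\qquad
\cN^k_A(\theta,x)=W^kA\bigl(\cN^{k-1}_A(\theta,x)\bigr)+\beta^k\quad(2\le k\le L).
\]
The function $\cN^L_A(\theta,\cdot)$ is the \emph{realization} of $\theta$.
\end{definition}

\begin{setting}\label{set}
Let $L\ge2$, $\ell\in\N^{L+1}$, $d=\ell_0$, $\delta=\ell_L$, and $K=[a,b]^d$ with real $a\le b$. Let $(X,Y)$ and $(X^m_n,Y^m_n)$, $m,n\in\N$, be $K\times\R^\delta$-valued random variables on a probability space $(\Omega,\mathcal F,\P)$.
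\begin{enumerate}[(i)]
\item \emph{Activation.} Let $A\in C(\R,\R)$ be constant on a non-empty open interval $J$, but not on $\R$. Let $g\colon\R\to\R$ vanish on $J$. Let $A_r\in C^1(\R,\R)$, $r\in\N$, be such that every $t\in\R$ satisfies $A_r(t)=A(t)$ and $A_r'(t)=g(t)$ for all sufficiently large $r$, depending on $t$.

\item \emph{Gradients.} For $n\in\N$ let $M_n\in\N$ and $\mathbb L_n\in C^1(\R^\delta\times\R^\delta,\R)$. Let $\cG_n\colon\R^\fd\times\Omega\to\R^\fd$ satisfy, wherever the limit exists,
\begin{equation}\label{eq:grad}
\cG_n(\theta)=\lim_{r\to\infty}\nabla_\theta\biggl[\frac1{M_n}\sum_{m=1}^{M_n}\mathbb L_n\bigl(\cN^L_{A_r}(\theta,X^m_n),Y^m_n\bigr)\biggr].
\end{equation}

\item \emph{Optimizer.} Let $\Theta_n$, $n\in\N_0$, be $\R^\fd$-valued random variables such that for every $n\in\N$, every coordinate $j$, and every outcome,
\begin{equation}\label{eq:opt}
\bigl[\,\Theta^j_{i-1}=\Theta^j_0\text{ and }\cG^j_i(\Theta_{i-1})=0\text{ for }i=1,\dots,n\,\bigr]
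\quad\Longrightarrow\quad\Theta^j_n=\Theta^j_0 .
\end{equation}

\item \emph{True risk.} Let $\psi\in C^1([0,\infty),\R)$ be strictly increasing, let $h(y)=\psi(\|y\|^2)$ for $y\in\R^\delta$, and assume that
$\fL(\theta)=\E[h(\cN^L_A(\theta,X)-Y)]$
is finite for all $\theta\in\R^\fd$.

\item \emph{Learning problem.} Assume at least one of the following conditions.
\begin{enumerate}[(a)]
\item $h(y)=\|y\|^2$ for all $y$, and $\P(\E[Y|X]=\E[Y])<1$.
\item $\delta=1$, the function $s\mapsto\sqrt s\,\psi'(s)$ is strictly increasing on $(0,\infty)$, and there is a measurable $\varphi\colon\R^d\to\R$ such that $\varphi(X)$ is independent of $Y-\varphi(X)$ and not almost surely constant.
\item For every $c\in\R^\delta$ there is $\varepsilon>0$ such that
\begin{equation}\label{eq:c}
\E\Bigl[\sup_{\|y-c\|\le\varepsilon}\|\nabla h(y-Y)\|\Bigr]<\infty
\quad\text{and}\quad
\P\bigl(\E[\nabla h(c-Y)|X]=0\bigr)<1 .
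\end{equation}
\end{enumerate}
\end{enumerate}
We write $\cE=\{\inf_{n\in\N_0}\fL(\Theta_n)>\inf\fL\}$.
\end{setting}

Since $h\ge\psi(0)$, the function $\fL$ is bounded below and, by Fatou's lemma, lower semicontinuous. In particular, $\cE$ is measurable.

Setting~\ref{set} includes the framework of the main results of \cite{DJR}. There $A$ is continuously differentiable outside a finite set $S$, and $g=A'$ on $\R\setminus S$. This derivative vanishes on a set $(v,w)\setminus S$ with $v<w$, but not identically. Any non-empty open interval in $(v,w)\setminus S$ therefore serves as $J$. The condition imposed in \cite{DJR} on the update maps $\Phi_n$, evaluated along the trajectory, is \eqref{eq:opt}. It holds, for example, for standard SGD, momentum SGD, Adagrad, RMSprop, and Adam, with arbitrary learning rates. Conditions (a) and (b) describe the two classes of learning problems in the main results of \cite{DJR}, except that (b) omits a moment assumption made there. Each of them implies (c); see Lemma~\ref{lem:loss}.

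\subsection{Non-convergence with strictly positive probability for every architecture}

\begin{theorem}\label{thm:pos}
Assume Setting~\ref{set}, and assume that the law of the first layer $(W^1,\beta^1)$ of $\Theta_0$ gives positive mass to every non-empty open set. Then there is $\Delta>0$ such that
\[
\P\Bigl(\inf_{n\in\N_0}\fL(\Theta_n)\ge\Delta+\inf_{\theta\in\R^\fd}\fL(\theta)\Bigr)>0 .
\]
In particular, $\P(\cE)>0$, and $\fL(\Theta_n)$ does not converge in probability to $\inf\fL$.
\end{theorem}

Independent initial parameters with positive densities satisfy the assumption. Theorem~\ref{thm:pos} thus contains \cite[Theorem~1.2]{DJR} and its general forms \cite[Corollaries~4.7, 4.8, and~4.11]{DJR}.

\subsection{Non-convergence with high probability for very deep architectures}

\begin{theorem}\label{thm:deep}
Assume Setting~\ref{set} with $J=(-\infty,\gamma)$. Let $\alpha,\kappa\ge0$ and $l\in\N$ satisfy $A\ge-\alpha$ and $\ell_1,\dots,\ell_{L-1}\le l$. Assume that the parameters of layers $2,\dots,L-1$ of $\Theta_0$ are independent. Let $u,v\in[0,1]$ be such that each weight $W$ and each bias $\beta$ among them satisfies
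\begin{equation}\label{eq:uv}
\P\bigl(W\le0,\ \alpha l|W|\le\kappa\bigr)\ge u
\qquad\text{and}\qquad
\P(\beta<\gamma-\kappa)\ge v .
\end{equation}
Then $\P(\cE)\ge1-\exp\bigl(-(L-2)\,u^{l^2}v^{l}\bigr)$.
\end{theorem}

Suppose that $A\ge0$ and that the initial parameters are independent copies of a fixed non-degenerate normal variable $\xi$. We may then take $\alpha=\kappa=0$ and $u=v=p$, where $p=\P(\xi<\min\{0,\gamma\})>0$. Hence $\P(\cE)\to1$ along any sequence of architectures with $Lp^{l(l+1)}\to\infty$. This gives \cite[Theorem~1.3 and Corollary~4.15]{DJR}, whose depth condition amounts to this divergence for every $p>0$. The general forms \cite[Corollaries~4.14 and~4.16]{DJR} are contained in Corollary~\ref{cor:deep} below.

\subsection{Literature review}

The probability that a ReLU network is inactive at initialization was studied by Lu, Shin, Su, and Karniadakis \cite{LSSK}. Cheridito, Jentzen, and Rossmannek \cite{CJR} used inactive layers to bound the error of SGD from below by that of the best constant. They also obtained the probability estimate behind Theorem~\ref{thm:deep} for the ReLU. Section~\ref{sec:inactive} follows these works and \cite[Section~2]{DJR}. We only shorten the argument: the chain rule replaces the explicit gradient formula that \cite{DJR} takes from \cite{DDJW}.

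The closest results on the suboptimality of constants are those of Christof and Kowalczyk \cite[Theorems~3.2 and~4.2]{CK} and of \cite[Section~3]{DJR}. Both combine a first-order optimality condition with the universal approximation theorem for non-polynomial activations \cite{LLPS,P}. In \cite{DJR} that theorem enters through \cite[Lemma~3.10]{JR}. We keep the first-order condition and replace the theorem by Lemma~\ref{lem:key}.

The idea of producing polynomials by differentiating in the weights is taken from the proof of Leshno, Lin, Pinkus, and Schocken \cite{LLPS}. That proof first treats smooth non-polynomial activations. It then mollifies, approximates the mollifications by networks, and shows that some mollification is not a polynomial. With a flat piece, one antiderivative makes these steps unnecessary. We are not aware of an earlier use of this shortcut.

The two-point affine interpolation in the proof of Proposition~\ref{prop:gap} appears in \cite[Lemma~3.3]{DJR}. Iterating one such map treats all depths at once and replaces the constructions in \cite[Lemmas~3.4--3.6]{DJR}. The use of Fatou's lemma to find a best constant, and of monotonicity under condition (b), also follows \cite{DJR}.

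\subsection{Structure of this article}

Section~\ref{sec:inactive} shows that an inactive layer confines training to constant realizations. Section~\ref{sec:gap} shows that constant realizations are not optimal. Section~\ref{sec:concrete} combines the two facts to prove Theorems~\ref{thm:pos} and~\ref{thm:deep}. Subsection~\ref{sec:explicit}, which these proofs do not need, concerns the intermediate bound \cite[Theorem~4.3]{DJR}. We recover it with two small corrections and show that neither can be omitted.

\section{Constant realization functions through inactive layers}\label{sec:inactive}

In Setting~\ref{set} we put, for $1\le k\le L-1$ and $c\in\R^\delta$,
\[
\cI_k=\bigl\{\theta\in\R^\fd:\cN^k_A(\theta,x)\in J^{\ell_k}\text{ for all }x\in K\bigr\},
\qquad R(c)=\E[h(c-Y)] .
\]
We call layer $k$ of $\theta$ \emph{inactive} if $\theta\in\cI_k$. This property depends only on layers $1,\dots,k$. It implies that $A(\cN^k_A(\theta,\cdot))$, and hence the realization of $\theta$, is constant on $K$. Every constant is a realization (take $W^L=0$), so $R$ is finite.

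\subsection{Persistence of inactive layers during training}

\begin{lemma}\label{lem:frozen}
Assume Setting~\ref{set} and let $1\le k\le L-1$. For every outcome with $\Theta_0\in\cI_k$ and every $n\in\N_0$ we have $\Theta_n\in\cI_k$, and hence $\fL(\Theta_n)\ge\inf R$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:frozen}]
Fix $\theta\in\cI_k$ and $x\in K$. For all large $r$ we have $A_r=A$ and $A_r'=g$ at the finitely many components of $\cN^1_A(\theta,x),\dots,\cN^{L-1}_A(\theta,x)$. For such $r$ we get $\cN^i_{A_r}(\theta,x)=\cN^i_A(\theta,x)$ successively for $i=1,\dots,L$. By the chain rule, the derivative of $\cN^L_{A_r}(\cdot,x)$ at $\theta$ is then also independent of $r$. The parameters of layers $1,\dots,k$ enter $\cN^L_{A_r}$ only through $A_r(\cN^k_{A_r})$, and $A_r'=g=0$ at each component of $\cN^k_{A_r}(\theta,x)$. The partial derivatives in these parameters therefore vanish.

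Apply this to the finitely many inputs in \eqref{eq:grad}. It follows that the limit there exists for every $\theta\in\cI_k$, and that its coordinates in layers $1,\dots,k$ are zero. By \eqref{eq:opt} and induction on $n$, these layers of $\Theta_n$ equal those of $\Theta_0$, and $\Theta_n\in\cI_k$.
\end{proof}

\subsection{Sufficient conditions for inactivity}

\begin{lemma}\label{lem:box}
Assume Setting~\ref{set} and let $\theta=(W^k,\beta^k)_{k=1}^L\in\R^\fd$.
\begin{enumerate}[(i)]
\item Let $\eta<\zeta$ be real numbers with $(\eta,\zeta)\subseteq J$. Then $\theta\in\cI_1$ if, for all $i,j$,
\begin{equation}\label{eq:box}
\Bigl|\beta^1_i-\frac{\eta+\zeta}2\Bigr|<\frac{\zeta-\eta}4
\qquad\text{and}\qquad
|W^1_{ij}|<\frac{\zeta-\eta}{4d\max\{1,|a|,|b|\}} .
\end{equation}
\item Let $J=(-\infty,\gamma)$, $\alpha,\kappa\ge0$, $A\ge-\alpha$, $2\le k\le L-1$, and $l\ge\ell_{k-1}$. Then $\theta\in\cI_k$ if $W^k_{ij}\le0$, $\alpha l|W^k_{ij}|\le\kappa$, and $\beta^k_i<\gamma-\kappa$ for all $i,j$.
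\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Item (i) is the triangle inequality. In item (ii) we have $W^k_{ij}A(t)\le\alpha|W^k_{ij}|\le\kappa/l$ for all $t\in\R$. Hence the $i$-th component of $\cN^k_A(\theta,x)$ is at most $\kappa+\beta^k_i<\gamma$.
\end{proof}

\section{Improved risks through one neuron per hidden layer}\label{sec:gap}

\subsection{Orthogonality to neurons with a flat piece}

The following lemma takes the place of the universal approximation theorem.

\begin{lemma}\label{lem:key}
Let $B\in C(\R,\R)$ vanish on a non-empty open interval $J$, but not on $\R$. Let $X=(X_1,\dots,X_d)$ be a random variable with values in $K=[a,b]^d$, and let $Z$ be an integrable real random variable such that
\[
\E\bigl[Z\,B(\langle w,X\rangle+t)\bigr]=0\qquad\text{for all }w\in\R^d,\ t\in\R .
\]
Then $\E[Z|X]=0$ almost surely.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
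Fix $t_0\in J$ and an open ball $U\subseteq\R^d$ about $0$ such that $\langle w,x\rangle+t_0\in J$ for all $w\in U$, $x\in K$. Let $\cV$ be the vector space of integrable $V$ with $\E[V B(\langle w,X\rangle+t)]=0$ for all $w\in U$, $t\in\R$. The antiderivative $F(t)=\int_{t_0}^tB(s)\,ds$ vanishes on $J$. So for $V\in\cV$, $w\in U$, and $t\in\R$, Fubini's theorem gives
\[
\E\bigl[V F(\langle w,X\rangle+t)\bigr]=\int_{t_0}^t\E\bigl[V B(\langle w,X\rangle+s)\bigr]\,ds=0 .
\]
Differentiating the left side in $w_i$ shows that $X_iV\in\cV$. Both interchanges are valid because, for fixed $t$, the integrands are bounded by a constant multiple of $|V|$.

Since $Z\in\cV$, it follows that $ZQ(X)\in\cV$ for every polynomial $Q$. Taking $w=0$ and a point $t$ with $B(t)\ne0$ gives $\E[ZQ(X)]=0$. By the Weierstrass theorem, polynomials are uniformly dense in $C(K,\R)$. The finite signed Borel measure $D\mapsto\E[Z\mathbf 1_D(X)]$ on $K$ thus annihilates all continuous functions, so it is zero. This means that $\E[Z|X]=0$.
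\end{proof}

\subsection{Suboptimality of constant realization functions}

\begin{prop}\label{prop:gap}
Assume Setting~\ref{set} with condition \textup{(c)}. Then $\inf\fL<\inf R$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Choose $t_0\in J$ and $t_1\in\R$ with $A(t_1)\ne A(t_0)$. Let $T\colon\R\to\R$ be the affine map with $T(A(t_0))=t_0$ and $T(A(t_1))=t_1$. Then $T\circ A$ fixes $t_0$ and $t_1$ and maps $J$ to $t_0$. Hence the continuous function
\[
B=\underbrace{(T\circ A)\circ\dots\circ(T\circ A)}_{L-1\text{ times}}-\,t_0
\]
vanishes on $J$ but not at $t_1$. For all $c,y\in\R^\delta$, $w\in\R^d$, and $t\in\R$, the map
\[
x\mapsto c+B(\langle w,x\rangle+t)\,y
\]
is a realization. Indeed, use one neuron in each hidden layer, with the successive affine maps $x\mapsto\langle w,x\rangle+t$, then $L-2$ copies of $T$, and finally $s\mapsto c+(T(s)-t_0)y$. Set all other parameters to zero.

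By Fatou's lemma, $R$ is lower semicontinuous and $\liminf_{\|y\|\to\infty}R(y)\ge\sup\psi$. Moreover, $\sup\psi>R(0)$, because $\psi$ is strictly increasing and $R(0)$ is finite. So $R$ attains its minimum at some $c\in\R^\delta$.

Suppose that $\inf\fL\ge R(c)$. Then, for all $w,t$ and each standard basis vector $e_i\in\R^\delta$, the function
\[
s\mapsto\E\bigl[h\bigl(c+sB(\langle w,X\rangle+t)e_i-Y\bigr)\bigr]
\]
is minimal at $s=0$. Since $B(\langle w,X\rangle+t)$ is bounded, the first part of \eqref{eq:c} lets us differentiate at $0$ under the expectation. This gives $\E[\partial_ih(c-Y)\,B(\langle w,X\rangle+t)]=0$. Lemma~\ref{lem:key} yields $\E[\nabla h(c-Y)|X]=0$ almost surely, contrary to the second part of \eqref{eq:c}.
\end{proof}

For the mean squared error, the appeals to Fatou's lemma and dominated convergence in this proof can be skipped: $c=\E[Y]$, and the function of $s$ is a polynomial of degree at most two.

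\section{Lower bounds for the non-convergence probability}\label{sec:concrete}

\subsection{Mean squared error and general loss functions}

\begin{lemma}\label{lem:loss}
In Setting~\ref{set}, each of the conditions \textup{(a)} and \textup{(b)} implies \textup{(c)}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Fix $c\in\R^\delta$. Under (a) we have $\nabla h(y-Y)=2(y-Y)$ and $\E[\|Y\|^2]=R(0)<\infty$, which gives the first part of \eqref{eq:c}. If the second part failed, then $\E[Y|X]=c=\E[Y]$ almost surely, which (a) excludes.

Under (b), the function $h'(t)=2t\psi'(t^2)$ is continuous, odd, and strictly increasing on $(0,\infty)$, and hence strictly increasing on $\R$. For $|y-c|\le1$ we therefore have
\[
h(c-1-Y)-h(c-2-Y)\le h'(y-Y)\le h(c+2-Y)-h(c+1-Y).
\]
Both bounds are integrable because $R$ is finite. This gives the first part of \eqref{eq:c}.

For the second part, choose $\tau\in\R$ such that $D=\{\varphi(X)\le\tau\}$ satisfies $0<\P(D)<1$. Put
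\[
Z=h'(c-Y),\qquad V=h'\bigl(c-\tau-(Y-\varphi(X))\bigr).
\]
Then $V$ is independent of $D$, with $V\le Z$ on $D$ and $V>Z$ on $\Omega\setminus D$. In particular, $\P(D)\E[V^+]$ and $\P(\Omega\setminus D)\E[V^-]$ are at most $\E[|Z|]$, so $V$ is integrable. We obtain
\[
\E[Z\,|\,D]\ge\E[V]>\E[Z\,|\,\Omega\setminus D].
\]
Since $D\in\sigma(X)$, the conditional expectation $\E[Z|X]$ cannot vanish almost surely.
\end{proof}

\subsection{Non-convergence with strictly positive probability}

\begin{theorem}\label{thm:general}
Assume Setting~\ref{set}. Then $\Delta=\inf R-\inf\fL$ is strictly positive, and
\[
\inf_{n\in\N_0}\fL(\Theta_n)\ge\Delta+\inf\fL
\qquad\text{whenever }\Theta_0\in\cI_1\cup\dots\cup\cI_{L-1}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Lemma~\ref{lem:loss} and Proposition~\ref{prop:gap} give $\Delta>0$. The inequality is Lemma~\ref{lem:frozen}.
\end{proof}

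\begin{proof}[Proof of Theorem~\ref{thm:pos}]
The conditions \eqref{eq:box} define a non-empty open set of first-layer parameters, so $\Theta_0$ satisfies them with positive probability. On this event $\Theta_0\in\cI_1$, and Theorem~\ref{thm:general} applies.
\end{proof}

\subsection{Non-convergence with high probability}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Each of the layers $2,\dots,L-1$ has at most $l^2$ weights and $l$ biases. At initialization it therefore satisfies the conditions of Lemma~\ref{lem:box}(ii) with probability at least $u^{l^2}v^l$. These $L-2$ events are independent, and each is contained in $\cE$ by Theorem~\ref{thm:general}. The claim follows from $1-x\le e^{-x}$.
\end{proof}

It remains to check that Theorem~\ref{thm:deep} covers the rescaled initializations and the depth condition of \cite[Corollaries~4.14 and~4.16]{DJR}. Their hypotheses imply those of the next result, with $\alpha=\max\{-\mathbf A,0\}$ and $C=\mathbf c$ in the notation used there.

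\begin{cor}\label{cor:deep}
Let $\alpha\ge0$, $\gamma\in\R$, and $C,p,\varepsilon\in(0,\infty)$. Let $f\colon\R\to(0,\infty)$ be a probability density with distribution function $F$. Assume that
\[
p\le F(\min\{0,C\gamma\})\quad\text{if }\alpha=0,
\qquad\quad
p\le\varepsilon\inf_{[-\varepsilon,0]}f\quad\text{if }\alpha>0 .
\]
For each $\nu\in\N$ consider an instance of Setting~\ref{set} with $J=(-\infty,\gamma)$, $A\ge-\alpha$, depth $L_\nu$, hidden widths at most $l_\nu\in\N$, initialization $\Theta^\nu_0$, and event $\cE_\nu$. Let $c_{\nu,j}>0$ be such that the variables $c_{\nu,j}\Theta_0^{\nu,j}$, with $j$ ranging over the parameters of the hidden layers, are independent with density $f$. Put $q_\nu=p\varepsilon/(\varepsilon+\alpha Cl_\nu)$ and assume that
\[
\limsup_{\nu\to\infty}\max_j\bigl(c_{\nu,j}+c_{\nu,j}^{-1}\bigr)\le C
\qquad\text{and}\qquad
\lim_{\nu\to\infty}L_\nu\,q_\nu^{\,l_\nu(l_\nu+1)}=\infty .
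\]
Then $\P(\cE_\nu)\to1$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
Necessarily $C\ge2$. For large $\nu$ and all $j$ we have $c_{\nu,j}+c_{\nu,j}^{-1}<C+C^{-1}$, and hence $C^{-1}<c_{\nu,j}<C$. Put $\kappa=0$ if $\alpha=0$, and $\kappa=\varepsilon^2$ otherwise. We claim that for such $\nu$, \eqref{eq:uv} holds with
\[
u=q_\nu,\qquad v=F(\min\{0,C(\gamma-\kappa)\})>0 .
\]
For a bias the probability in question is $F(c_{\nu,j}(\gamma-\kappa))\ge v$. For a weight it is $F(0)\ge p=q_\nu$ if $\alpha=0$. If $\alpha>0$, it is at least
\[
\int_{-\varepsilon^2/(\alpha Cl_\nu)}^0f(s)\,ds\ge p\min\Bigl\{1,\frac{\varepsilon}{\alpha Cl_\nu}\Bigr\}\ge q_\nu .
\]
This proves the claim, and in particular $q_\nu\le1$. Theorem~\ref{thm:deep} now gives
\[
1-\P(\cE_\nu)\le\exp\Bigl(-(L_\nu-2)\,q_\nu^{\,l_\nu(l_\nu+1)}\,(v/q_\nu)^{l_\nu}\Bigr).
\]
The positive factor $(v/q_\nu)^{l_\nu}$ depends only on the integer $l_\nu$. It is at least $1$ for every value of $l_\nu$ if $\alpha=0$, and for all but finitely many values if $\alpha>0$. It is therefore bounded away from zero, and the right side tends to $0$.
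\end{proof}

\subsection{Explicit lower bounds for independent initializations}\label{sec:explicit}

The intermediate result \cite[Theorem~4.3]{DJR} bounds $\P(\cE)$ from below by the maximum of two explicit expressions. For independent initial parameters the probabilities of the conditions in Lemma~\ref{lem:box} factorize, so Theorem~\ref{thm:general} yields this bound. The first expression comes from item (i) of the lemma. The second comes from item (ii), with $\alpha=\max\{-\mathbf A,0\}$, $\kappa=\mathbf 1_{\{\alpha>0\}}$, and $l=\max_{1\le i\le L-2}\ell_i$ (it is zero if $L=2$).

Our version differs from the printed one in two places. The printed weight bound has $2d$ where \eqref{eq:box} has $4d$. Also, in place of the first part of \eqref{eq:c}, the printed statement assumes only that $y\mapsto\E[\|\nabla h(y-Y)\|]$ is locally bounded, although the result on which its proof relies, \cite[Corollary~3.7]{DJR}, has the supremum inside the expectation. Neither point affects the main results of \cite{DJR}, which were proved above as stated.

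The following examples show that the bound fails if either correction is omitted. In both we take $\ell=(1,1,1)$, $K=[0,1]$, $A(t)=A_r(t)=\max\{t,0\}^2$, $(\eta,\zeta)=(-4,0)$, and a deterministic process $\Theta_n=\Theta_0=(W^1,\beta^1,W^2,\beta^2)$. In both the printed bound equals $1$, whereas $\cE$ is empty.

\begin{example}[The weight bound]
Take the mean squared error, $\Theta_0=(\frac32,-\frac54,1,0)$, $X$ uniform on $[0,1]$, and $Y=A(\frac32X-\frac54)$. Then (a) holds, $\beta^1\in(-3,-1)$, and $|W^1|<2$. However, $\fL(\Theta_0)=0$.
\end{example}

\begin{example}[The integrability assumption]
Choose continuous $\phi_m\colon\R\to[0,1]$, $m\in\N$, with $\sum_m\phi_m=\mathbf 1_{(0,1)}$, and put
\[
\sigma(t)=\sum_{m\ge1}2^{m+1}\phi_m(t-m),\qquad h(t)=t^2+\int_0^{|t|}\sigma(s)\,ds .
\]
The function $\sigma\ge0$ is continuous and vanishes on $(-\infty,1]$, so $\psi(s)=h(\sqrt s)$ is continuously differentiable and strictly increasing. Let $X=0$, $\P(Y=1)=\frac34$, and $\P(Y=-n)=2^{-n-2}$ for $n\in\N$, so that $\E[Y]=\frac14$. The function $R$ is finite, since $\int_0^\infty2^{-s}\sigma(s)\,ds\le2$ and $\P(|y-Y|>s)=O(2^{-s})$ for each $y$. We have
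\[
\E[h'(y-Y)]=2y-\tfrac12+H(y)+\tfrac34\sigma(y-1)-\E[\sigma(Y-y)],
\]
where
\[
H(y)=\sum_{n\ge1}2^{-n-2}\sigma(y+n)=2^{\lfloor y\rfloor-1}\sum_{m>\max\{0,\lfloor y\rfloor\}}\phi_m(y-\lfloor y\rfloor).
\]
As $H$ is locally bounded and $Y\le1$, the function $y\mapsto\E[|h'(y-Y)|]$ is locally bounded. Moreover, $H\le\frac14$ on $(-\infty,0]$ and $H=\frac12$ on $(0,1)$. Hence $\E[h'(y-Y)]$ is negative for $y\le0$ and positive for $y>0$, so the second part of \eqref{eq:c} holds for every $c$.

Now let $c$ minimize $R$, as in the proof of Proposition~\ref{prop:gap}, and take $\Theta_0=(0,-2,0,c)$. This point satisfies \eqref{eq:box}. It also minimizes $\fL$, because $X$ is deterministic.
\end{example}

\begin{thebibliography}{9}

\bibitem{CJR}
P.~Cheridito, A.~Jentzen, and F.~Rossmannek.
Non-convergence of stochastic gradient descent in the training of deep neural networks.
\emph{J. Complexity} 64 (2021), 101540. arXiv:2006.07075.

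\bibitem{CK}
C.~Christof and J.~Kowalczyk.
On the omnipresence of spurious local minima in certain neural network training problems.
arXiv:2202.12262 (2022).

\bibitem{DDJW}
S.~Dereich, T.~Do, A.~Jentzen, and F.~Weber.
Mathematical analysis of the gradients in deep learning.
arXiv:2501.15646 (2025).

\bibitem{DJR}
T.~Do, A.~Jentzen, and A.~Riekert.
Non-convergence to the optimal risk for Adam and stochastic gradient descent optimization in the training of deep neural networks.
arXiv:2503.01660 (2025). Statements are cited from the version of March 2025.

\bibitem{JR}
A.~Jentzen and A.~Riekert.
Non-convergence to global minimizers for Adam and stochastic gradient descent optimization and constructions of local minimizers in the training of artificial neural networks.
arXiv:2402.05155 (2024).

\bibitem{KB}
D.~P.~Kingma and J.~Ba.
Adam: A method for stochastic optimization.
arXiv:1412.6980 (2014).

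\bibitem{LLPS}
M.~Leshno, V.~Ya.~Lin, A.~Pinkus, and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
\emph{Neural Networks} 6 (1993), 861--867.

\bibitem{LSSK}
L.~Lu, Y.~Shin, Y.~Su, and G.~E.~Karniadakis.
Dying ReLU and initialization: theory and numerical examples.
\emph{Commun. Comput. Phys.} 28 (2020), 1671--1706.

\bibitem{P}
A.~Pinkus.
Approximation theory of the MLP model in neural networks.
\emph{Acta Numer.} 8 (1999), 143--195.

\end{thebibliography}
\end{document}
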